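# The Minimax Exponent for Estimating the Optimal Value over Finite-Memory Policies with Independent Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many sampled disturbance sequences are needed to estimate the optimal value of a finite-horizon control problem when each decision may use only some of the disturbances. The disturbances are independent with unknown laws, the total reward is bounded, the horizon and the number of actions are fixed, and errors are worst-case over the state and disturbance spaces. For policies that use the last $k$ disturbances, the minimax error from $T$ sequences is $T^{-1/2^k+o(1)}$, provided that the horizon is at least $2k+1$ and the number of actions exceeds a constant depending on $k$. The same exponent governs finding a near-optimal policy in this set. For an arbitrary fixed assignment of disturbances to decisions, the error is always polynomially small in $T$, and a combinatorial test separates two cases. Either the rate $T^{-1/2}$ is attained up to logarithms or, with sufficiently many actions, no method improves on $T^{-1/4-o(1)}$.**

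***Index Terms*— stochastic dynamic programming, simulation, sample average approximation, information patterns, minimax lower bounds**

## I. Introduction

Let a system evolve from a fixed initial state according to $x_{t+1}=f(x_t,a_t,w_t)$, $t=0,\dots,H-1$. Each action $a_t$ comes from a set of at most $K$ elements, the disturbances $w_t$ are independent, and the total reward of a sample path lies in $[0,1]$. Write $V^\pi$ for the expected total reward of a policy $\pi$. The problem is to estimate

$$V^*=\max_{\pi\in\Pi}V^\pi \tag{1}$$

from $T$ independent disturbance sequences, called *scenarios*.

Chang, Fu, Hu, and Marcus [1] treat (1) with a multiplicative weights algorithm that simulates every policy on one new scenario per iteration. Their finite-time bound converges at rate $1/\sqrt T$, but it contains $\ln|\Pi|$, and they take $\Pi$ to be small. Many policy sets are instead specified by what each decision is allowed to know. Then $\ln|\Pi|$ grows without limit with the disturbance space. We ask what rate is possible for such sets.

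The main example is the set of *memory-$k$ policies*

$$a_t=\pi_t(w_{t-k},\dots,w_{t-1}), \tag{2}$$

where $k\ge1$, the functions $\pi_t$ are arbitrary, and negative indices are omitted. These are nonlinear versions of the disturbance-feedback controllers in [2]. They also describe controllers placed along a line, each reading $k$ adjacent sensors.

The disturbance laws are unknown. The dynamics and rewards may be evaluated freely, so only scenarios are counted. We fix $H$ and $K$ and take the worst case over everything else, including the sizes of the state and disturbance spaces. There are three results.

1. For memory-$k$ policies with $H\ge2k+1$ and $K\ge K_0(k)$, the minimax error is $T^{-1/2^k+o(1)}$. Accuracy $\epsilon$ therefore takes $\epsilon^{-2^k+o(1)}$ scenarios, and each added period of memory doubles the exponent. By contrast, unlimited memory gives the rate $T^{-1/2}$ up to logarithms.
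2. If each decision sees an arbitrary prescribed set of at most $k$ disturbances, the error is at most $T^{-1/(2\cdot k!)}$ up to logarithms.
3. The rate $T^{-1/2}$ holds up to logarithms unless these sets and their intersections contain a particular configuration of three sets. If they do, and $K$ is large enough, the error is at least $T^{-1/4-o(1)}$.

All three statements also hold for the loss of a learned policy that is required to belong to $\Pi$.

For finite $\Pi$, sample average approximation also has a bound in terms of $\ln|\Pi|$ [3]. For unrestricted policies, backward induction removes this dependence, and about $\epsilon^{-2}$ samples at each node of a scenario tree suffice [4], [5]. Recent bounds for exogenous inputs [6], [7] likewise concern unrestricted policies. Backward induction is unavailable for (2), because later decisions do not know what earlier ones knew. Our estimator is the product-empirical optimum studied in [8], where the bounds depend on support sizes or require monotonicity. The case $k=1$ corresponds to sampling dense constraint satisfaction problems and free games [10], [11]. Overlapping observations are related to nondeterministic testing of graphs and hypergraphs [12], [13], which covers a wider class of parameters without polynomial sample bounds. We know of no earlier result giving the exponent for $k\ge2$ or the dichotomy.

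The proofs borrow several ideas. Replacing one marginal at a time follows [9], and bounding a dimension by a one-way message follows [14]. The lower bound uses majority encoding as in random access codes [15], low-degree extension and recursive composition as in probabilistically checkable proofs [16], [17], and moment matching [18].

Section II describes the estimator, and Section III bounds its error. Section IV proves the matching lower bound. Section V gives the dichotomy and an example, and Section VI concludes.

## II. Basic Algorithm Description

It is convenient to write the problem as a *team problem* [19]. There are independent *sources* $w_1,\dots,w_n$, taking values in finite sets of arbitrary size, and finitely many *agents*. Agent $j$ sees the sources in a set $S_j$ and chooses one of at most $K$ actions. The reward $r(w,a)\in[0,1]$ is a function of all sources and actions. A policy gives each agent a decision rule, and $\Pi$ consists of all such policies. The list $\mathcal S=(S_j)$ is the *pattern*.

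In (2), the agents are the periods and $r$ is computed by simulating a path. Conversely, every $r$ arises in this way if the state records the history and the reward is paid at the end.

For fixed $\mathcal S$ and $K$, define

$$\mathrm{Est}_T=\sup\inf_{\hat V}\sup_P E|\hat V-V^*|,\qquad \mathrm{Opt}_T=\sup\inf_{\hat\pi}\sup_P E[V^*-V^{\hat\pi}].$$

The first supremum is over source spaces and rewards, the infimum is over procedures using $T$ scenarios, and $P$ ranges over product laws. The notation $\tilde O$ hides constants and powers of a logarithm that depend only on the pattern and the number of actions.

Given scenarios $w^1,\dots,w^T$, the estimator simulates all recombinations of their coordinates:

$$\hat V_T=\max_{\pi\in\Pi}\frac1{T^n}\sum_{i_1,\dots,i_n=1}^T r\big(w^{\mathbf i},\pi(w^{\mathbf i})\big),\qquad w^{\mathbf i}=(w_1^{i_1},\dots,w_n^{i_n}). \tag{3}$$

Only actions at sampled points enter (3), so it can be computed without enumerating $\Pi$.

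Fix a source $i$. Call the agents who see it *inner* and the others *outer*. For outer rules $h$, let $\Psi_i(\xi,h)$ be the largest expected reward that the inner agents can obtain when $w_i=\xi$. They can optimize separately for each $\xi$, so

$$V^*=\max_h E\,\Psi_i(w_i,h). \tag{4}$$

The class $\mathcal F_i=\{\Psi_i(\cdot,h)\}_h$ depends on the reward and on the laws of the other sources, but not on the law of $w_i$.

## III. Convergence Analysis

Let $\mathcal F$ be a class of $[0,1]$-valued functions on a finite set. We use three measures of its size.

- $\mathcal R_T=\max_{\xi_1,\dots,\xi_T}E\sup_{\psi\in\mathcal F}|T^{-1}\sum_j\sigma_j\psi(\xi_j)|$, where the $\sigma_j$ are independent uniform signs.
- $\mathcal H_\epsilon$ is the supremum, over probability measures $Q$, of the logarithm of the least size of an $\epsilon$-net in $L^2(Q)$.
- $d_\epsilon$ is the largest $d$ for which there are points $\xi_1,\dots,\xi_d$ and levels $\lambda_1,\dots,\lambda_d$ such that every $b\in\{\pm1\}^d$ has some $\psi_b\in\mathcal F$ with $b_j(\psi_b(\xi_j)-\lambda_j)\ge\epsilon$ for all $j$.

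If $\hat P$ is the empirical law of $T$ samples from $P$, symmetrization [20] gives

$$E\sup_{\psi\in\mathcal F}|(\hat P-P)\psi|\le2\mathcal R_T. \tag{5}$$

Dudley's bound [20] and the theorem of Mendelson and Vershynin [21] state that, for absolute constants $C,c>0$, all $0<\alpha\le1/2$, and all $0<\epsilon<1$,

$$\mathcal R_T\le C\alpha+\frac C{\sqrt T}\int_\alpha^1\sqrt{1+\mathcal H_\epsilon}\,d\epsilon,\qquad \mathcal H_\epsilon\le C\,d_{c\epsilon}\ln(2/\epsilon).$$

Also, $\mathcal R_d\ge\epsilon$ when $d=d_\epsilon\ge1$. Hence, for $p\ge2$, the following statements about a collection of classes are equivalent:

$$\mathcal R_T=\tilde O(T^{-1/p}),\qquad \mathcal H_\epsilon=\tilde O(\epsilon^{-p}),\qquad d_\epsilon=\tilde O(\epsilon^{-p}).$$

When they hold uniformly, we say that the classes have *order $p$*. The first form shows that order is preserved by unions of boundedly many classes. It is also preserved by averages $\sum_v\lambda_v\psi_v$, where the probability vector $\lambda$ is fixed and each $\psi_v$ ranges over its own class.

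**Lemma 3.1:** Suppose that the classes $\mathcal F_i$ have order $p$, uniformly over all problems with a given pattern and action bound. Then $E|\hat V_T-V^*|$ and $\mathrm{Opt}_T$ are $\tilde O(T^{-1/p})$.

*Proof:* Let $\rho(T)=\tilde O(T^{-1/p})$ bound $\mathcal R_T$ for all these classes. Replace the source laws by their empirical laws one at a time. The samples of different sources are independent. By (4) and (5), each replacement changes the optimal value by at most $2\rho(T)$ in mean absolute value. This proves the first claim.

For the second, we construct procedures $\mathsf P_0,\dots,\mathsf P_n$. Procedure $\mathsf P_i$ knows the laws of sources $i+1,\dots,n$ and uses the first $i$ coordinates of $2^is$ scenarios. Let $e_i$ be its worst expected loss. Procedure $\mathsf P_0$ optimizes exactly, so $e_0=0$.

For $\mathsf P_i$, form an empirical law of source $i$ from $s$ samples. Apply $\mathsf P_{i-1}$ to the resulting problem, using the first half of the scenarios, and keep the outer rules $h$. By (4) and (5),

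$$E\big[V^*-\Psi_i(w_i,h)\big]\le e_{i-1}+4\rho(s),$$

where $w_i$ is a fresh draw. Now, for each value $\xi$, fix $w_i=\xi$ and substitute $h$ into the reward. Apply $\mathsf P_{i-1}$ to this problem using the second half, and let the inner agents use the resulting rules when they see $\xi$. Thus $e_i\le2e_{i-1}+4\rho(s)$. Take $s=\lfloor2^{-n}T\rfloor$. ■

**Lemma 3.2:** Let $\mathcal F=\{\Psi(\cdot,h)\}_h$. Suppose that there are a random variable $\omega$, a message $m(h,\omega)$ of $B$ bits, and a function $D$ such that

$$E|D(\xi,m(h,\omega),\omega)-\Psi(\xi,h)|\le\epsilon/4\quad\text{for all }\xi,h.$$

Then $d_\epsilon\le6B$.

*Proof:* Take the points and levels defining $d=d_\epsilon$. Choose $b$ uniformly, and let $h$ be the parameter of $\psi_b$. Put $\hat b_j=\operatorname{sign}(D(\xi_j,m(h,\omega),\omega)-\lambda_j)$. By Markov's inequality, $\hat b_j=b_j$ with probability at least $3/4$, so $E\sum_jb_j\hat b_j\ge d/2$.

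Given $\omega$, the vector $\hat b$ has at most $2^B$ possible values. The maximal inequality for sums of independent signs bounds the same expectation by $\sqrt{2dB\ln2}$. Hence $d\le8B\ln2$. ■

A *staircase problem of depth $\kappa\ge0$* involves two independent finite random vectors $L=(L_1,\dots,L_{\kappa+1})$ and $M=(M_1,\dots,M_{\kappa+1})$. Dependence within each vector is allowed. For all $a,b\ge0$ with $a+b\le\kappa$, one agent sees $L_1,\dots,L_a,M_1,\dots,M_b$. The reward is any $[0,1]$-valued function of $L$, $M$, and the actions.

**Lemma 3.3:** Fix $\kappa$, an action bound, and $\epsilon>0$. From the law of $L$ alone, one can generate a random law supported on $\tilde O(\epsilon^{-2^{\kappa+1}})$ points with the following property. In any staircase problem of depth $\kappa$, substituting it for the law of $L$ changes the optimal value by at most $\epsilon$ in mean absolute value. The same holds for $M$.

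*Proof:* Put $p_{-1}=2$ and $p_\kappa=2^{\kappa+1}$ for $\kappa\ge0$. We use induction on $\kappa$. For each $j$ and each possible prefix $l$, independently replace the conditional law of $L_j$ given $L_{<j}=l$ by the empirical law of $s_j$ samples from it. The resulting law of $L$ has at most $\prod_js_j$ support points.

Make these replacements one level at a time, and condition on the samples at the other levels. At level $j$, call the agents with $a<j$ early and the others late. Given $L_{<j}=l$, the joint action of the early agents is a function $h$ of $M$. Let $\Psi_l(\xi,h)$ be the optimal value of the late agents when also $L_j=\xi$. All late agents see $L_{\le j}$. The replacement therefore changes the optimal value by at most

$$\sum_lP(L_{<j}=l)\,\sup_h|(\hat P_l-P_l)\Psi_l(\cdot,h)|, \tag{6}$$

where $P_l$ and $\hat P_l$ are the old and new conditional laws.

The class $\{\Psi_l(\cdot,h)\}_h$ has order $p_{\kappa-j}$. Indeed, if $j\le\kappa$, then $\Psi_l(\xi,h)$ is the value of a staircase problem of depth $\kappa-j$. Its vectors are $(L_{j+1},\dots,L_{\kappa+1})$ and $M$, with the trailing coordinates of $M$ merged. The law of $M$ depends on neither $\xi$ nor $h$. Replace it by the sparse random law given by induction, and apply Lemma 3.2 with the values of $h$ on the support as the message. If $j=\kappa+1$, there are no late agents and $\Psi_l$ is an expectation over $M$. An ordinary sample of size $O(\epsilon^{-2})$ then serves the same purpose.

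By (5), a choice $s_j=\tilde O(\epsilon^{-p_{\kappa-j}})$ makes the expectation of (6) at most $\epsilon/(\kappa+1)$. Finally, $p_{-1}+p_0+\dots+p_{\kappa-1}=2^{\kappa+1}$. The claim for $M$ follows by symmetry. ■

**Theorem 3.1:** For memory-$k$ policies with any fixed $H$ and $K$, both $E|\hat V_T-V^*|$ and $\mathrm{Opt}_T$ are $\tilde O(T^{-1/2^k})$.

*Proof:* Fix a source $i$. Put $L_a=w_{i-a}$ and $M_a=w_{i+a}$ for $1\le a<k$, treating missing sources as constants. Let $L_k$ and $M_k$ collect the remaining earlier and later sources. Then $\Psi_i(\xi,h)$ is the value of a staircase problem of depth $k-1$, with $h$ substituted into the reward and unneeded agents idle.

Apply Lemma 3.3 to $L$ and then to $M$, with accuracy $\epsilon/8$ each time. Each outer agent sees a function of $L$ alone or of $M$ alone. The new optimal value thus depends on $h$ only through $\tilde O(\epsilon^{-2^k})$ actions. Lemma 3.2 shows that $\mathcal F_i$ has order $2^k$, and Lemma 3.1 applies. ■

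**Theorem 3.2:** For any fixed pattern whose sets have at most $k$ elements, and any fixed $K$, both $E|\hat V_T-V^*|$ and $\mathrm{Opt}_T$ are $\tilde O(T^{-1/(2\cdot k!)})$.

*Proof:* If $k=0$, the classes $\mathcal F_i$ have bounded cardinality, and hence order 2. For $k\ge1$, fix $\xi$ and $h$. Each inner agent sees at most $k-1$ remaining sources. By induction, (3) approximates $\Psi_i(\xi,h)$ to mean error $\epsilon/4$ with $s=\tilde O(\epsilon^{-2\cdot(k-1)!})$ samples of each remaining source. This approximation uses $O(s^k)$ actions of $h$. Lemmas 3.2 and 3.1 complete the induction. ■

## IV. A Matching Lower Bound

The idea is to let one agent commit to a long string of signs in such a way that the other agents lose reward unless they report it consistently.

A *store of depth $k$, length $N$, and strength $\gamma\in(0,1]$* has independent sources arranged in the order

$$u_k,\dots,u_1,\ z,\ y_1,\dots,y_{k-1}.$$

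The *query* $z$ is uniform on a set $Z$ of size $N$. All agents have actions in $\{\pm1\}$. A *writer* sees $u_1,\dots,u_k$, and a *reader* sees only $z$. Every other agent is a *helper* and sees an interval of at most $k$ sources containing $z$. There is a loss $\ell\in[-1,1]$, depending on sources and actions, whose expectation $\mathcal L$ satisfies two conditions.

- **(S1)** For every $c:Z\to\{\pm1\}$, some policy with reader rule $c$ has $\mathcal L=0$.
- **(S2)** Any two policies with the same writer rule, and with reader rules $c,c'$, satisfy $\mathcal L+\mathcal L'\ge\gamma P(c(z)\ne c'(z))$.

In particular, $\mathcal L\ge0$ for every policy.

**Lemma 4.1:** For every $N$, there is a store with two agents, depth 1, length $N$, and strength $1/(4\sqrt N)$.

*Proof:* Let $u_1=(\sigma_z)_{z\in Z}$ have independent coordinates, each the average of two independent uniform signs. Let $\mu_j$ be the expected absolute value of a sum of $j$ coordinates. For $0\le j<N$,

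$$\mu_{j+1}-\mu_j=\tfrac12\binom{2j}{j}4^{-j}\ge\frac1{4\sqrt N}.$$

With writer action $a$ and reader action $c$, put $\ell=\frac12(\mu_N/N-a\sigma_zc)$. The rule $a=\operatorname{sign}\sum_z\sigma_zc(z)$ gives (S1). If $c$ and $c'$ differ at $j$ places, then

$$\mathcal L+\mathcal L'\ge\frac1{2N}\Big(2\mu_N-E\Big|\sum_z\sigma_z(c(z)+c'(z))\Big|\Big)=\frac{\mu_N-\mu_{N-j}}N\ge\frac1{4\sqrt N}\cdot\frac jN.$$

This is (S2). ■

The next lemma nearly squares the length at little cost in strength.

**Lemma 4.2:** Let $q\ge m\ge2$ be powers of two such that $q^{m+1}$ divides $N$. A store of depth $k$, length $N$, and strength $\gamma$ yields a store of depth $k+1$, length $N(q/m)^m$, and strength $\gamma/(4q)$, with three times as many agents.

*Proof:* Let $\mathbb F$ be the field with $q$ elements, $\alpha$ a generator of its multiplicative group, and $\chi:\mathbb F\to\{\pm1\}$ a nontrivial additive character. Let $I=I_0^m$, where $I_0\subset\mathbb F$ has $q/m$ elements.

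Given $c:I\to\{\pm1\}$, interpolate a polynomial $G$, of degree less than $q/m$ in each variable, with $\chi\circ G=c$ on $I$. Put $\bar c=\chi\circ G$. On any line, $G$ has degree at most $q-2$, so its values sum to zero. Therefore

$$\prod_{t\ne0}\bar c\big(i+t(v-i)\big)=c(i)\qquad(i\in I,\ v\in\mathbb F^m). \tag{7}$$

Identify $Z$ with $\mathbb F^m\times\mathbb Z_q\times Z_0$ for a suitable set $Z_0$. For $i\in I$, define a permutation of $Z$ by

$$\tau_i(v,j,o)=\begin{cases}(v,1,o),&j=0,\\ (i+\alpha(v-i),\,j+1,\,o),&j\ne0.\end{cases}$$

Every cycle has length $q$ and contains exactly one element $(v,0,o)$. The first coordinates of its other elements are the points $i+t(v-i)$, $t\ne0$.

*Construction.* In the new store, $u_1=e$ is uniform on $Z$, and the query $z=(l,i)$ is uniform on $Z\times I$. The other positions hold two independent sets, A and B, of the old sources other than the query.

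- In set A, the old $u_j$ is placed in position $u_{j+1}$ and the old $y_j$ in position $y_j$.
- In set B, the old $u_j$ is placed in position $y_j$ and the old $y_j$ in position $u_{j+1}$.

We run three copies of the old store. Copy A uses set A and the query $l$. Its writer is the new writer, and its reader is called $g$. Copies 0 and 1 use set B, with queries $e$ and $\tau_i(e)$, respectively. They share one writer, who sees $z,y_1,\dots,y_k$. They have separate helpers and separate readers $p_0,p_1$.

Each reader or helper of a copy sees $u_1$, $z$, and the positions holding its old sources. This is an interval of length at most $k+1$ containing $z$. In particular, $g,p_0,p_1$ are functions of $(e,z)$. Finally, add a new reader $c(z)$.

For $e=(v,j,o)$, put $\mu(e,z)=c(z)$ if $j=0$, and $\mu(e,z)=g(e,z)$ otherwise. The new loss is

$$\ell=\tfrac14\big(\ell_A+\ell_0+\ell_1+\mathbf 1\{p_1\ne p_0\mu\}\big).$$

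Denote the expectations of its four terms by $\mathcal L_A,\mathcal L_0,\mathcal L_1,\mathcal L_*$.

*Condition (S1).* Given $c$, write $c_l=c(l,\cdot)$. For each $e=(v,j,o)$, let copy A use a zero-loss policy for the string $l\mapsto\bar c_l(v)$. This is admissible because its writer sees $e$.

By (7), for each $z$ the product of $\mu(\cdot,z)$ around every cycle of $\tau_i$ is 1. There is consequently a string $p:Z\to\{\pm1\}$, depending on $z$, with $p(\tau_ie)=p(e)\mu(e,z)$ for all $e$. Let copies 0 and 1 use the same zero-loss policy for $p$. All four expectations then vanish.

*Condition (S2).* Take any policy, and condition on $z$ and the sources in set A. Copies 0 and 1 become two policies of the old store with the same writer. Their reader rules are $p_0(\cdot,z)$ and $p_1(\tau_i^{-1}(\cdot),z)$. Applying (S2) and averaging gives

$$\gamma\,P\big(p_1(e,z)\ne p_0(\tau_ie,z)\big)\le\mathcal L_0+\mathcal L_1.$$

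Call $(e,z)$ *faulty* if $p_0(\tau_ie,z)\ne p_0(e,z)\mu(e,z)$. Then

$$P(\text{faulty})\le(\mathcal L_0+\mathcal L_1)/\gamma+\mathcal L_*. \tag{8}$$

Take a second policy with the same new writer, and mark its quantities with primes. Condition on $e$, $i$, and the sources in set B. Applying (S2) to copy A and averaging gives

$$\gamma\,P(g\ne g')\le\mathcal L_A+\mathcal L_A'. \tag{9}$$

On a cycle with no faulty element, the product of $\mu$ is 1, so the values of $g$ determine $c(z)$. Hence, if $c(z)\ne c'(z)$, every cycle contains an element that is faulty for one of the two policies or has $g\ne g'$. Cycles have length $q$. By (8), (9), and $\gamma\le1$,

$$P(c\ne c')\le\frac{4q}\gamma(\mathcal L+\mathcal L').$$

This is (S2) for the new store. ■

A store contains agents who see fewer than $k$ sources. Such agents can be simulated by requiring better-informed agents to agree.

**Lemma 4.3:** Suppose that every set of a pattern $\mathcal S'$ is an intersection of sets of $\mathcal S$. Any problem with pattern $\mathcal S'$ and optimal value $V^*$ can be converted into a problem with pattern $\mathcal S$ and optimal value $c_1V^*+c_2$, under every product law. The constants $c_1>0$ and $c_2$, and the new action bound, depend only on the patterns and the old action bound.

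*Proof:* Consider an old agent with set $S_1\cap\dots\cap S_J$. The new agents with sets $S_1,\dots,S_J$ announce actions $a^1,\dots,a^J$ for it, as components of their own actions. Use $a^1$ in the reward, and subtract $2\sum_j\mathbf 1\{a^j\ne a^1\}$. Do this for every old agent. Unanimous announcements attain $V^*$.

Conversely, take any new policy and an independent copy $w'$ of the sources. For $j=2,\dots,J$ in turn, replace by their copies the sources of $S_1\setminus S_j$ not yet replaced. Step $j$ preserves the joint law and leaves $a^j$ unchanged. It therefore changes $a^1$ with probability at most $2P(a^1\ne a^j)$.

For each fixed $w'$, the final actions form a policy for $\mathcal S'$. Averaged over $w'$, the reward lost through these changes is at most the expected penalty. The new optimal value is thus $V^*$. An affine rescaling puts the reward in $[0,1]$. ■

**Lemma 4.4:** Fix an even $\nu\ge2$. Suppose that a store has length $N\ge T^{\nu/(\nu-1)}$ and strength $\gamma$, and that the sets of its agents are intersections of sets of $\mathcal S$. If $T$ is large enough in terms of $\nu$, and $K$ is large enough in terms of the two patterns, then $\mathrm{Est}_T$ and $\mathrm{Opt}_T$ for $\mathcal S$ are at least $c\gamma$. Here $c>0$ depends only on $\nu$ and the patterns.

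*Proof:* Replace the source $z$ by $(z,b)$, where $b\in\{\pm1\}$ has unknown conditional mean $\theta_z$. Use the reward $-\ell+(\gamma/4)\,b\,c(z,b)$, and write $\|\theta\|=N^{-1}\sum_z|\theta_z|$. We claim that the optimal value is $(\gamma/4)\|\theta\|$. Condition (S1), with $c=\operatorname{sign}\theta$, attains this value.

For the reverse inequality, let $\beta,\beta'\in\{\pm1\}^Z$ be independent, each with independent coordinates of means $\theta_z$. Substituting $b=\beta_z$ turns any policy into a policy of the store, with a writer rule that does not depend on $\beta$. By (S2),

$$E[\beta_zc(z,\beta_z)]\le E[\beta_zc(z,\beta'_z)]+2P\big(c(z,\beta_z)\ne c(z,\beta'_z)\big)\le\|\theta\|+\frac4\gamma E\ell.$$

This proves the claim. After rescaling and applying Lemma 4.3, we have a problem with pattern $\mathcal S$ and

$$V^*(\theta)=c_1\gamma\|\theta\|+c_2. \tag{10}$$

*Learning.* Draw $\theta$ uniformly from $\{\pm1\}^Z$. Its posterior mean $\bar\theta$ satisfies $\|\bar\theta\|\le T/N\le1/2$. The value of each policy is affine in $\theta$, so the posterior expected value of any learned policy is at most $V^*(\bar\theta)$. By (10), its expected loss is at least $c_1\gamma/2$.

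*Estimation.* Use two priors under which the $\theta_z$ are independent. Each $\theta_z$ is the average of $\nu$ uniform signs, conditioned to have product $+1$ under the first prior and $-1$ under the second. Moments of order less than $\nu$ agree. The two means of $|\theta_z|$ differ by

$$\Delta=\frac{2^{1-\nu}}\nu\Big|\sum_{j=0}^\nu(-1)^j\binom\nu j|\nu-2j|\Big|=\frac{2^{3-\nu}}\nu\binom{\nu-2}{\nu/2-1}>0.$$

The last equality holds because the second difference of $j\mapsto|\nu-2j|$ is 4 at $\nu/2$ and zero elsewhere.

Given a sequence of indices in which no $z$ occurs $\nu$ times or more, the labels have the same law under both priors. The remaining sequences have probability at most $\binom T\nu N^{1-\nu}\le1/2$. The two data laws are therefore within $1/2$ in total variation.

Under either prior, $\|\theta\|$ has standard deviation at most $N^{-1/2}$. Every estimator of $\|\theta\|$ thus has average absolute error at least $\Delta/4-N^{-1/2}$ over the two priors. This is at least $\Delta/8$ for large $T$. Apply (10). ■

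**Theorem 4.1:** For every $k$ there is $K_0(k)$ such that, for memory-$k$ policies with fixed $H\ge2k+1$ and $K\ge K_0(k)$,

$$\mathrm{Est}_T=T^{-1/2^k+o(1)},\qquad\mathrm{Opt}_T=T^{-1/2^k+o(1)}.$$

*Proof:* Theorem 3.1 gives the upper bounds. For the lower bounds, fix a power of two $m\ge2$ and an even $\nu$. Start from Lemma 4.1 with a large power of two $N_1$, and apply Lemma 4.2 a total of $k-1$ times. At each step, take the largest power of two $q$ with $q^{m+1}\le N$.

All lengths remain powers of two. With $\lambda=2-1/(m+1)$, a step takes $N$ to a length between $(2m)^{-m}N^\lambda$ and $N^2$. It multiplies the strength by at least $N^{-1/(m+1)}/4$. The final store has $2\cdot3^{k-1}$ agents and satisfies

$$N_k\ge c\,N_1^{\lambda^{k-1}},\qquad\gamma_k\ge c\,N_1^{-1/2-2^{k-1}/(m+1)},$$

where $c>0$ depends only on $k$ and $m$.

Place its sources at $w_0,\dots,w_{2k-1}$, so that the query is $w_k$. Each agent sees an interval $[s,t]$ of length at most $k$, with $s\le k$ and $t\le2k-1$. This interval is the intersection of the windows of $a_{t+1}$ and $a_{s+k}$, both of which exist because $H\ge2k+1$. The number of actions needed in Lemma 4.3 depends only on $k$.

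Choose $N_1$ of order $T^{\nu/((\nu-1)\lambda^{k-1})}$, large enough for Lemma 4.4. Both errors are then at least a constant times $T^{-\zeta}$, where

$$\zeta=\frac\nu{(\nu-1)\lambda^{k-1}}\Big(\frac12+\frac{2^{k-1}}{m+1}\Big).$$

As $m,\nu\to\infty$, the exponent $\zeta$ tends to $2^{-k}$. ■

## V. General Patterns and an Example

Let $\bar{\mathcal S}$ be the closure of $\mathcal S$ under intersections. Two sets are *incomparable* if neither contains the other. An *obstruction* is a triple $F,G,F'\in\bar{\mathcal S}$ such that

$$F\not\subseteq G,\qquad F'\not\subseteq G,\qquad F\cap G\text{ and }F'\cap G\text{ are incomparable}. \tag{11}$$

**Theorem 5.1:** Fix a pattern $\mathcal S$.

(a) If there is no obstruction, then for every fixed $K$, both $E|\hat V_T-V^*|$ and $\mathrm{Opt}_T$ are $\tilde O(T^{-1/2})$.

(b) If there is an obstruction, then for every fixed $K\ge K_0(\mathcal S)$, both $\mathrm{Est}_T$ and $\mathrm{Opt}_T$ are at least $T^{-1/4-o(1)}$.

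*Proof of (a):* We use induction on the number $n$ of sources, the case $n=0$ being trivial. By adding idle agents and merging agents with equal sets, assume that $\mathcal S=\bar{\mathcal S}$. Fix a source $i$. By Lemma 3.1, it suffices to show that $\mathcal F_i$ has order 2.

Join two inner sets by an edge when they are incomparable. The connected components can be ordered as $\mathcal I_1,\dots,\mathcal I_J$ so that every set of an earlier component is contained in every set of a later one. Indeed, sets in different components are comparable, and transitivity prevents the direction of inclusion from changing along an edge.

Let $B_j$ and $U_j$ be the intersection and union of $\mathcal I_j$, and put $D_j=U_j\setminus B_j$. With $B_{J+1}$ the set of all sources,

$$B_1\subseteq U_1\subseteq B_2\subseteq\dots\subseteq U_J\subseteq B_{J+1}.$$

We need the following fact.

(∗) *If an outer set $F$ and a set $G\in\mathcal I_j$ share a source $z\in D_j$, then $F\subseteq G$.*

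Some members of $\mathcal I_j$ contain $z$ and some do not. By connectivity, there are incomparable $G_0,F'\in\mathcal I_j$ with $z\in G_0\setminus F'$. The set $G\cap G_0$ contains $z\in F\setminus F'$ and $i\in F'\setminus F$, and it does not contain $F'$. Since $F,G\cap G_0,F'$ is not an obstruction, $F\subseteq G\cap G_0$. This proves (∗).

Reveal the sources in the stages $B_1,U_1,\dots,U_J,B_{J+1}$. An outer agent acts as soon as its set has been revealed, and the agents of $\mathcal I_j$ act between $B_j$ and $U_j$. Call $i$ and the sources of $D_1,\dots,D_J$ *free*. By (∗), an outer agent who has not yet acted sees no revealed free source.

At each stage, freeze the revealed sources that are not free. Regard the optimal continuation value as a function of the revealed free sources and the past actions. As the outer rules vary, these functions form a class. We show, working backward, that these classes have order 2 uniformly in the frozen values. At the last stage the class contains only the reward.

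*From $B_{j+1}$ to $U_j$.* The outer agents who act between these stages see only frozen sources. Substituting their actions gives a subset of a union of boundedly many classes of order 2. We then average over the frozen sources in $B_{j+1}\setminus U_j$. Both operations preserve order.

*From $U_j$ to $B_j$.* Let $\xi$ denote the argument at stage $B_j$. The continuation value there is

$$\max_gE\,\psi\big(\xi,w_{D_j},h(w_{D_j}),g(w_{D_j})\big). \tag{12}$$

Here $\psi$ belongs to the class at stage $U_j$, $g$ consists of the rules of $\mathcal I_j$, and $h$ consists of the rules of the outer agents who meet $D_j$.

Fix a probability measure $Q$ on $\xi$. Cover the functions $\psi$ at scale $c\epsilon$ in $L^2$ of the product of $Q$, the law of $w_{D_j}$, and the uniform law on the new actions. The net has logarithmic size $\tilde O(\epsilon^{-2})$. Replacing $\psi$ by its center $\psi'$ changes (12) by at most the expectation over $w_{D_j}$ of the maximum of $|\psi-\psi'|$ over those actions. For small enough $c$, this is at most $\epsilon/2$ in $L^2(Q)$, whatever $h$ is.

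Now fix a center. Merge sources of $D_j$ that have the same observers in $\mathcal I_j$. By (∗), each rule in $h$ depends on just one merged source. The pattern of $\mathcal I_j$ on the merged sources has fewer than $n$ sources. It has no obstruction, since an obstruction would lift to $\mathcal S$.

By induction, (3) approximates (12) to mean error $\epsilon/4$ with $s=\tilde O(\epsilon^{-2})$ samples per merged source. This uses only $O(s)$ actions of $h$. Lemma 3.2 shows that the class obtained by varying $h$ has order 2. Combining the two nets proves order 2 at stage $B_j$.

Finally, $\mathcal F_i$ is obtained from stage $B_1$ by substituting the outer actions and averaging over the frozen sources, which again preserves order.

*Proof of (b):* From (11), choose sources

$$u_2\in F\setminus G,\quad u_1\in(F\cap G)\setminus F',\quad z\in(F'\cap G)\setminus F,\quad y_1\in F'\setminus G.$$

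If $u_2\in F'$, replace $y_1$ by $u_2$. Otherwise, if $y_1\in F$, replace $u_2$ by $y_1$. Make all other sources constant. The three sets then reduce to $\{u_2,u_1\}$, $\{u_1,z\}$, and $\{z,y_1\}$, possibly with $u_2=y_1$. Together with the intersection $\{z\}$, these are exactly the sets of the depth-2 store built in Section IV.

If $u_2=y_1$, let that source hold both A and B. The proof of Lemma 4.2 is unchanged, because (8) conditions on all of A and (9) on all of B. The writer still does not see $z$, so the proof of Lemma 4.4 is also unchanged. The calculation in Theorem 4.1, with $k=2$, gives the result. ■

Nested sets have no obstruction, which gives the rate for unlimited memory stated in Section I. If every agent sees at most two sources, regard the two-element sets as the edges of a graph. There is no obstruction exactly when this graph is a disjoint union of stars. For every other graph and sufficiently large $K$, Theorems 3.2 and 5.1 give the exact rate $T^{-1/4+o(1)}$.

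**Example (delayed sharing).** Two controllers observe separate streams of independent disturbances and receive each other's observations after a delay. Write $(a,b)$ for the set containing the first $a$ disturbances of one stream and the first $b$ of the other.

With delay one, the sets are $(t,t-1)$ and $(t-1,t)$, and their intersections add the sets $(t,t)$. There is no obstruction, so the rate is $\tilde O(T^{-1/2})$.

With delay two and at least three periods, take $F=(2,0)$, $F'=(0,2)$, and $G=(3,1)\cap(1,3)=(1,1)$. This is an obstruction. With sufficiently many actions, no method improves on $T^{-1/4-o(1)}$. The step from delay one to delay two is also where the classical separation property of delayed sharing fails [22].

## VI. Concluding Remarks

The hard problems in Section IV grow with $T$. They must, since the $1/\sqrt T$ rate of [1] eventually applies to any fixed finite policy set. Theorem 4.1 determines the best exponent that is uniform over disturbance spaces. It shows that the plain estimator (3) attains this exponent, and that no reweighting, annealing, or bias correction can improve it.

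Some restriction on the observations is necessary. Suppose that a single source is a pair $(z,b)$, that an agent sees only $z$, and that it is rewarded for guessing $b$. The optimal value is then an affine function of $\|\theta\|$, with a slope that does not decrease as the range of $z$ grows. The argument of Lemma 4.4 shows that no uniform rate exists.

Several questions remain open. Our bounds count scenarios and make no claim of computational efficiency. The lower bound needs a number of actions that depends on $k$, and we have not proved it for binary actions. For general patterns with sets of size $k\ge3$, we have placed the worst sample-complexity exponent between $2^k$ and $2\cdot k!$ but have not determined it.

## References

[1] H. S. Chang, M. C. Fu, J. Hu, and S. I. Marcus, "An asymptotically efficient simulation-based algorithm for finite horizon stochastic dynamic programming," *IEEE Trans. Automatic Control*, vol. 52, 2007.

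[2] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh, "Online control with adversarial disturbances," in *Proc. ICML*, 2019.

[3] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello, "The sample average approximation method for stochastic discrete optimization," *SIAM J. Optimization*, vol. 12, 2002.

[4] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002.

[5] A. Shapiro, "On complexity of multistage stochastic programs," *Operations Research Letters*, vol. 34, 2006.

[6] J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright, "Exploiting exogenous structure for sample-efficient reinforcement learning," arXiv:2409.14557.

[7] C. Pla, H. Richard, M. Abeille, and V. Perchet, "Minimax PAC bounds for learning in exogenous contextual MDPs," arXiv:2606.25170.

[8] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang, "Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem," arXiv:1911.11936.

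[9] Y. Cai and C. Daskalakis, "Learning multi-item auctions with (or without) samples," in *Proc. FOCS*, 2017.

[10] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Computer and System Sciences*, vol. 67, 2003.

[11] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *Proc. IEEE Conf. Computational Complexity*, 2014.

[12] L. Lovász and K. Vesztergombi, "Non-deterministic graph property testing," *Combinatorics, Probability and Computing*, vol. 22, 2013.

[13] M. Karpinski and R. Markó, "Explicit bounds for nondeterministically testable hypergraph parameters," preprint, 2015.

[14] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Computational Complexity*, vol. 8, 1999.

[15] A. Ambainis, D. Leung, L. Mančinska, and M. Ozols, "Quantum random access codes with shared randomness," preprint, 2008.

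[16] L. Babai, L. Fortnow, L. A. Levin, and M. Szegedy, "Checking computations in polylogarithmic time," in *Proc. STOC*, 1991.

[17] S. Arora and S. Safra, "Probabilistic checking of proofs: A new characterization of NP," *J. ACM*, vol. 45, 1998.

[18] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.

[19] R. Radner, "Team decision problems," *Annals of Mathematical Statistics*, vol. 33, 1962.

[20] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019, Chs. 4–5.

[21] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Inventiones Mathematicae*, vol. 152, 2003.

[22] P. Varaiya and J. Walrand, "On delayed sharing patterns," *IEEE Trans. Automatic Control*, vol. 23, 1978.
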